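# Description length of binary matrices with typical margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Normalized Maximum Likelihood (NML) distribution of a microcanonical model gives the same weight to every realizable value of the constraints. What kind of data does it expect? We answer this question for $n\times m$ binary matrices with both row and column sums constrained, in the limit $n\ge m\to\infty$. The answer involves the random density $f$ of the integrated super-Brownian excursion. For $n=m$ and labelled margins drawn uniformly among the realizable ones, we prove that: (i) the logarithm of the number of matrices with those margins, divided by $n^{7/4}$, converges in distribution to $18^{-1/4}\pi\int f^2$; (ii) the entropy of the microcanonical NML distribution is asymptotic to $\sqrt{\pi/12}\,\Gamma(3/4)\,n^{7/4}$, and its samples are almost nested; (iii) the relative entropy between the two ensembles, centred at $\frac34 n\ln n$ and divided by $n$, converges in distribution to $\frac14\ln72+\int f\ln f$. Both limits are random, so description lengths are not self-averaging. The mechanism is Bayesian: (iv) the uniform prior on the mean-value parameters is exactly the law of a logistic random walk indexed by a uniform spanning tree.

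## I. INTRODUCTION

Maximum-entropy models can enforce their constraints exactly (microcanonical models) or on average (canonical models). With extensively many constraints, the two choices can remain different in the thermodynamic limit [1–3].

Giuffrida, Squartini, Grünwald and Garlaschelli [4] compared the two choices through the Minimum Description Length principle. They observed that the microcanonical NML distribution corresponds to a uniform prior on the *graphical*, i.e., realizable, values of the constraints. They also proposed a model-level divergence, which is a uniform average over the same values. Both constructions single out one random object: a uniformly chosen graphical value.

In the examples of [4], this object is simple. If only the row sums of an $n\times m$ matrix are constrained, they are independent and uniform, and a typical value has $e^{(1/2+o(1))nm}$ realizations as $n,m\to\infty$. If the column sums are constrained too, as in the Bipartite Configuration Model, graphicality couples all the margins.

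Earlier work does not describe this case. The asymptotic formulas of [2, 5] for dense graphs and matrices assume *tame* margins, whose fitted probabilities stay away from 0 and 1. We will see that almost no graphical margins are tame. The bounds of [6, 7] (see also [8]) hold for all margins. They relate the number of realizations to a maximum entropy, but give neither the typical value of that entropy nor the asymptotics of the difference. The graphical values themselves have been counted through zonotopes [9] and, for sorted degree sequences, through integrated random walks [10].

Here we ask i) how many matrices realize a typical graphical value, and ii) how far apart the two ensembles are at such a value. We obtain the joint limit law of these quantities for every aspect ratio. It is expressed through the integrated super-Brownian excursion (ISE), the random mass distribution of a large branching random walk [11, 12]. To our knowledge, this connection has not been made before.

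Section II fixes the notation. Section III states the limit laws and derives their consequences for description lengths. Section IV explains their Bayesian origin. The Appendices contain the proofs.

## II. MODELS WITH TWO-SIDED LOCAL CONSTRAINTS

We regard rows and columns as the $N=n+m$ nodes of the complete bipartite graph $K_{n,m}$, and entries $e=(i,j)$ as its edges. Let $\mathbf a_e\in\mathbb R^N$ equal $1$ at row $i$, $-1$ at column $j$, and $0$ elsewhere. The margins of a binary matrix $\mathbf G$ are $\mathbf c(\mathbf G)=\sum_e g_e\mathbf a_e$, so column sums carry a minus sign. By total unimodularity, the set $\mathcal C$ of graphical values is the set of integer points of the zonotope

$$\mathcal Z=\Big\{\sum_e p_e\mathbf a_e:\ 0\le p_e\le1\Big\}.\tag{1}$$

We write $\Omega(\mathbf c)$ for the number of matrices with margins $\mathbf c$.

In the canonical model, the entries are independent with probabilities

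$$p_{ij}=F(\theta_i-\theta_j),\qquad F(t)=\frac1{1+e^t}.\tag{2}$$

Let $h(p)=-p\ln p-(1-p)\ln(1-p)$, $w=F(1-F)$ and $H=h\circ F$. The function $w$ is the logistic density, with variance $\pi^2/3$. Moreover, $\int H=\int_0^1\frac{h(p)}{p(1-p)}dp=\pi^2/3$.

For $\mathbf x\in\mathcal Z$, let $p(\mathbf x)$ be the unique maximizer of $\sum_e h(p_e)$ subject to $\sum_e p_e\mathbf a_e=\mathbf x$. Define

$$S(\mathbf x)=\sum_e h(p_e(\mathbf x)),\qquad \sigma_v^2(\mathbf x)=\sum_{e\ni v}p_e(\mathbf x)\,(1-p_e(\mathbf x)).\tag{3}$$

We use the following standard facts [6, 13]. The map from $\boldsymbol\theta$, modulo constants, to the mean margins is a diffeomorphism onto the relative interior of $\mathcal Z$, where $p(\mathbf x)$ has the form (2). On a face of $\mathcal Z$, the nodes split into *blocks*, each a single node or a complete bipartite subgraph. Entries between blocks are frozen to 0 or 1, and the face is an integer translate of the product of the zonotopes of its blocks. For every $\mathbf c\in\mathcal C$, the supremum of the canonical likelihood is $e^{-S(\mathbf c)}$. The relative entropy between the ensembles is

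$$D_{\rm KL}(\mathbf c)=S(\mathbf c)-\ln\Omega(\mathbf c)=-\ln Q(\mathbf c),\tag{4}$$

where $Q(\mathbf c)$ is the probability that independent entries with means $p(\mathbf c)$ have margins $\mathbf c$.

Following [4], the microcanonical NML distribution draws $\mathbf c$ uniformly from $\mathcal C$, and then draws a uniform matrix with those margins. Its description length, the canonical-minus-microcanonical difference and the model-level divergence are

$$\mathrm{DL}_{\rm mic}=\ln\Omega(\mathbf c)+\ln|\mathcal C|,\qquad \Delta\mathrm{DL}=D_{\rm KL}(\mathbf c)+\Delta\mathrm{COMP},\qquad D^{\rm NML}_{\rm KL}=\mathbb E\,\Delta\mathrm{DL}.\tag{5}$$

Here $\Delta\mathrm{COMP}=\ln\mathbb E\,Q(\mathbf c)\le0$, and expectations refer to uniform $\mathbf c\in\mathcal C$. Throughout, $C$ denotes a positive absolute constant that may change from line to line.

## III. DESCRIPTION LENGTH AT TYPICAL MARGINS

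### A. The limit laws

ISE is the occupation measure of a standard Brownian motion indexed by the Brownian continuum random tree [11]. We use Aldous's normalization [14, Lemma 21]: the subtree spanned by the root and $k-1$ random points is binary, and its shape and its $2k-3$ branch lengths have joint density $se^{-s^2/2}$, where $s$ is the total length. Almost surely, ISE has a continuous, compactly supported probability density $f$ [12, Theorem 2.1].

Set

$$\gamma=\frac1n+\frac1m,\qquad \ell=\pi\sqrt{\frac23}\;\gamma^{-1/4},\qquad B=\frac n2\ln\frac{2\pi m}{\ell}+\frac m2\ln\frac{2\pi n}{\ell}.\tag{6}$$

**Main result.** *Let $n\ge m\to\infty$, with no condition on $n/m$, and let $\mathbf c$ be uniform on $\mathcal C$. Then, jointly in distribution,*

$$\frac{\ell}{nm}\ln\Omega(\mathbf c)\ \longrightarrow\ \frac{\pi^2}{3}\int f^2,\tag{7}$$

$$\frac{D_{\rm KL}(\mathbf c)-B}{N}\ \longrightarrow\ \frac12\int f\ln f.\tag{8}$$

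*In both cases the means converge to the mean of the limit, which is finite.*

For square matrices, these statements read

$$\frac{\ln\Omega(\mathbf c)}{n^{7/4}}\to\frac{\pi}{18^{1/4}}\int f^2,\qquad \frac{D_{\rm KL}(\mathbf c)-\frac34n\ln n}{n}\to\frac{\ln72}{4}+\int f\ln f.\tag{9}$$

For tame square margins, by contrast, $\ln\Omega=\Theta(n^2)$ and $D_{\rm KL}\sim n\ln n$ [5].

Neither limit is constant. Given the tree, the Brownian labels form a continuous centred Gaussian process on a compact space, so they stay in $[-\delta,\delta]$ with positive probability for every $\delta>0$. On that event, $\int f^2\ge1/(2\delta)$ and $\int f\ln f\ge-\ln(2\delta)$. Both limits are therefore finite but unbounded random variables.

### B. The microcanonical NML distribution

The distance between two random points of the continuum tree has density $se^{-s^2/2}$. By Plancherel's formula,

$$\mathbb E\int f^2=\int_0^\infty\frac{se^{-s^2/2}}{\sqrt{2\pi s}}\,ds=\frac{\Gamma(3/4)}{2^{3/4}\sqrt\pi}.$$

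Since $|\mathcal C|\le(m+1)^n(n+1)^m$, the complexity is negligible on the scale $nm/\ell=\Theta(nm^{3/4})$. Hence (7) also holds for $\mathrm{DL}_{\rm mic}$, and the entropy of the microcanonical NML distribution is

$$\mathbb E\,\mathrm{DL}_{\rm mic}\sim\frac{\Gamma(3/4)}{2^{3/4}}\sqrt{\frac\pi6}\;nm\Big(\frac1n+\frac1m\Big)^{1/4}.\tag{10}$$

For $n=m$ this is approximately $0.627\,n^{7/4}$. Constraining the columns as well as the rows thus lowers the limiting entropy per entry from $1/2$ to $0$.

Appendix D also shows that $\mathbb E\,S(\mathbf c)=O(nm^{3/4})$. For fixed $\delta>0$, the expected fraction of fitted probabilities in $[\delta,1-\delta]$ is therefore $O(m^{-1/4})$, so typical margins are not tame.

Typical matrices are, in fact, close to *nested* ones, whose row supports are totally ordered by inclusion. By (2) and continuity (Appendix B.3),

$$p_{ij}p_{i'j'}(1-p_{ij'})(1-p_{i'j})=p_{ij'}p_{i'j}(1-p_{ij})(1-p_{i'j'}).$$

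This identity forces the matrix with entries $\mathbf 1\{p_e(\mathbf c)>1/2\}$ to be nested. Let $d$ be its Hamming distance from $\mathbf G$. Since $\min(p,1-p)\le h(p)$, the canonical mean of $e^d$ is at most $e^{2S}$. Since $Q\ge e^{-S}$, its microcanonical mean is at most $e^{3S}$. By Jensen's inequality, an NML sample differs from a nested matrix in $O(nm^{3/4})$ entries on average.

### C. Comparing the two models

By (5) and (8), the fluctuations of the model selection score are extensive:

$$\frac{\Delta\mathrm{DL}-D^{\rm NML}_{\rm KL}}{N}\ \longrightarrow\ \frac12\Big(\int f\ln f-\mathbb E\int f\ln f\Big).\tag{11}$$

To locate the mean, note that nested matrices have canonical maximum likelihood 1. We obtain $(m!)^2m^{n-m}$ distinct nested matrices as follows. Order the columns, give the first $m$ rows the sums $1,\dots,m$ in any order, and give every other row any sum in $\{1,\dots,m\}$. Comparing this count with $(m+1)^n(n+1)^m$ gives

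$$0\le-\Delta\mathrm{COMP}\le\frac nm+m\ln\frac{n+1}{m}+2m.\tag{12}$$

Thus $D^{\rm NML}_{\rm KL}=\frac38N\ln m+O(N)$ whenever $n\ge m\to\infty$. If also $m=o(n)$, the bound (12) is $o(N)$, and the extensive term is determined as well:

$$\frac{D^{\rm NML}_{\rm KL}}{N}=\frac38\ln m+\frac14\ln6+\frac12\,\mathbb E\int f\ln f+o(1).\tag{13}$$

## IV. NML AND THE UNIFORM BAYESIAN PRIOR

For one-sided constraints, the microcanonical NML distribution is the canonical mixture under the uniform prior on mean-value parameters [4]. This suggests studying the uniform distribution on $\mathcal Z$.

Fix $\theta_o=0$ at a node $o$ and omit that coordinate. The Jacobian matrix of the mean margins is minus a reduced Laplacian with edge weights $w(\theta_i-\theta_j)$. By the matrix-tree theorem,

$$\Big|\det\frac{\partial\mathbf x}{\partial\boldsymbol\theta}\Big|=\sum_{T}\ \prod_{(i,j)\in T}w(\theta_i-\theta_j),\tag{14}$$

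where $T$ runs over the spanning trees of $K_{n,m}$. Each summand is a probability density, under which the increments along $T$ are independent and logistic.

Consequently, *for all $n$ and $m$, the uniform prior is sampled exactly by choosing a uniform spanning tree and placing independent logistic increments of $\boldsymbol\theta$ on its edges.* Related determinant expansions appear in work on the Jeffreys prior [15], and uniform points of zonotopes have been used to sample random bases [16].

This representation suggests the exponents. Tree distances are of order $\gamma^{-1/2}$, so the multipliers spread over a range of order $\ell$. Each row then has only about $m/\ell$ uncertain entries.

Appendix A makes this picture rigorous for the continuous prior. Three further statements, valid for all $n\ge m\ge2$, transfer it to the NML distribution.

First, a uniform $\mathbf c\in\mathcal C$ can be coupled with a uniform spanning forest of $K_{n,m}$ and a point $\mathbf y$ such that

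$$\|\mathbf c-\mathbf y\|_1\le2N.\tag{15}$$

Here a spanning forest is any acyclic set of edges. Given its partition into components, $\mathbf y$ is uniform on a face of $\mathcal Z$ having those components as blocks.

Second, for $g(p)=h(p)$ or $g(p)=p(1-p)$, and all $\mathbf x,\mathbf y\in\mathcal Z$,

$$\sum_e\big|g(p_e(\mathbf x))-g(p_e(\mathbf y))\big|\le C\sqrt{nm\,\|\mathbf x-\mathbf y\|_1}.\tag{16}$$

Stability estimates are known for tame margins [17], whereas (16) holds up to the boundary of $\mathcal Z$.

Third, for every $\mathbf c\in\mathcal C$, with $\mathcal E=\sum_v(1+\sigma_v)^{-1}$,

$$\Big|D_{\rm KL}(\mathbf c)-\sum_v\ln\big(1+\sqrt{2\pi}\,\sigma_v\big)\Big|\le C\big(1+\mathcal E+\sqrt{m\mathcal E}\,\ln n\big).\tag{17}$$

This is a diagonal form of the covariance formula proposed by Squartini and Garlaschelli and studied in [2]. At typical margins its error is $o(N)$, which is the precision that (8) requires.

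## V. CONCLUSION

With two-sided constraints, giving equal weight to all graphical margins amounts to a strong assumption about the data. The microcanonical NML distribution concentrates on almost nested matrices, and its description length is random at leading order. Uniform averages over graphical values, including the model-level divergence of [4], therefore describe a regime different from that of tame dense networks.

Two questions remain open. We have not determined the extensive term of $\Delta\mathrm{COMP}$ when $n/m$ stays bounded, which is why (13) requires $m=o(n)$. We have also not treated undirected graphs, for which the trees in (14) are replaced by graphs with one odd cycle in each component.

## Appendix A: The walk on the uniform spanning tree

Put $\tau_v=m/\ell$ for rows, $\tau_v=n/\ell$ for columns, and $u_v=\sigma_v^2/\tau_v$. In this appendix, $\mathbf x$ is uniform on $\mathcal Z$ and $\min(n,m)\to\infty$. We prove that, for every Lipschitz function $\varphi$ on $[0,\infty)$,

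$$\Big(\frac{\ell S}{nm},\ \frac1N\sum_v\varphi(u_v)\Big)\longrightarrow\Big(\frac{\pi^2}3\int f^2,\ \int f\,\varphi(f)\Big)\tag{A1}$$

in distribution, with bounded second moments. We also prove that, for a uniform row or a uniform column $v$ and every $\varepsilon>0$,

$$\mathbb P(u_v\le\varepsilon)\le C\big(\varepsilon^{2/3}+\ell^{-1/3}/\varepsilon\big).\tag{A2}$$

Use (14), with the root $o$ an independent uniform row. Let $X_v=\theta_v/\ell$, and let $\mu_R,\mu_C$ be the empirical measures of $X_v$ over rows and over columns.

### 1. Subtrees and distances

Fix a subtree of $K_{n,m}$ with $a$ rows and $b$ columns. The number of spanning trees containing it is the Laplacian minor on the remaining nodes, namely $m^{n-a-1}n^{m-b-1}(am+bn-ab)$. The total number of spanning trees is $m^{n-1}n^{m-1}$. The subtree therefore appears with probability $(am+bn-ab)/(m^an^b)$.

Sample $k\ge2$ independent uniform nodes, a prescribed $k_R$ of them among the rows and the rest among the columns. Fix a binary shape with these labelled leaves. Fix also the classes of its $k-2$ branch points, $\beta$ of them rows, and positive branch lengths $L_r$ of compatible parities.

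These data determine $a$ and $b$. Counting edges from each side gives $a-b=k_R-\beta-1$. Summing over node labellings, the sample spans this configuration with probability

$$\rho(a,b)\Big(\frac an+\frac bm-\frac{ab}{nm}\Big)n^{-\beta}m^{-(k-2-\beta)},\qquad \rho(a,b)=\prod_{r=0}^{a-1}\Big(1-\frac rn\Big)\prod_{r=0}^{b-1}\Big(1-\frac rm\Big).\tag{A3}$$

The rescaled lengths $x_r=\sqrt\gamma L_r/2$ lie on a grid of mesh $\sqrt\gamma$. For bounded $s=\sum_r x_r$, both $a$ and $b$ equal $s/\sqrt\gamma+O_k(1)$. The product of the first two factors in (A3) is then $\sqrt\gamma\,(se^{-s^2/2}+o(1))$. The remaining factors sum to $\gamma^{k-2}$ over the classes of the branch points.

A grid cell has volume $\gamma^{k-2}\sqrt\gamma$, so the limiting density is Aldous's $se^{-s^2/2}$. This density has total mass one, so all other configurations have vanishing probability.

The increment of $X$ along a branch has variance $\pi^2L_r/(3\ell^2)=x_r$. Take one sampled node as the root. By the central limit theorem, the other labels converge to a sample from ISE, whatever their classes. Thus all mixed moments of bounded continuous test functions converge, and

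$$(\mu_R,\mu_C)\longrightarrow(f\,dx,\ f\,dx)\quad\text{in distribution.}\tag{A4}$$

For $k=2$, formula (A3) equals $\rho(a,b)-\rho(a+1,b+1)$, including when the two nodes coincide. Their distance $d$ therefore satisfies $\mathbb P(d\ge a+b-1)=\rho(a,b)$, with $a-b=1,0,-1$ for row–row, row–column and column–column pairs. Using $1-t\le e^{-t}$ for the tail, we obtain

$$\mathbb P(d=r)\le(r+1)\gamma,\qquad \mathbb E\,d\le C\gamma^{-1/2}.\tag{A5}$$

Both $\rho(r+1,r)$ and $\rho(r,r+1)$ lie between $\rho(r+1,r+1)$ and $\rho(r,r)$. Hence the quantile coupling of the three distances satisfies $|d_{RR}-d_{RC}|\le1$ and $|d_{CC}-d_{RC}|\le1$.

### 2. Local densities

We use the Fourier method of [12]. The logistic characteristic function $\chi(t)=\pi t/\sinh(\pi t)$ is positive, and $1-\chi(t)$ is comparable to $\min(1,t^2)$. For $\mu=\mu_R$ or $\mu_C$, (A5) gives

$$\mathbb E|\hat\mu(t)|^2=\mathbb E\,\chi(t/\ell)^d\le\frac{\gamma}{(1-\chi(t/\ell))^2}\le C(t^{-4}+\ell^{-4}).\tag{A6}$$

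With $\chi=\chi(t/\ell)$, the coupling of distances gives

$$\mathbb E|\hat\mu_R(t)-\hat\mu_C(t)|^2=\mathbb E\big[\chi^{d_{RR}}+\chi^{d_{CC}}-2\chi^{d_{RC}}\big]\le2(1-\chi)\le Ct^2/\ell^2.\tag{A7}$$

Let $g$ be either of the even Schwartz functions $w,H$, and put $g_\ell(x)=\ell g(\ell x)$. Then

$$g_\ell*\mu(x)=\frac1{2\pi}\int\hat g(t/\ell)\,\hat\mu(t)\,e^{-\mathrm itx}\,dt.$$

By (A6) and Minkowski's inequality, the supremum over $x$ of the contribution from $|t|>K$ has $L^2(\mathbb P)$ norm at most $C(K^{-1}+\ell^{-1})$. Taking $K=1$ gives $\mathbb E\|g_\ell*\mu\|_\infty^2\le C$.

Realize (A4) almost surely, by Skorokhod's theorem. The contribution from $|t|\le K$ then converges uniformly in $x$. By Fatou's lemma, $\mathbb E|\hat f(t)|^2\le Ct^{-4}$, so the tail of the inversion integral for $f$ is small as well. Letting $K\to\infty$, we conclude that

$$\Big\|g_\ell*\mu-f\int g\Big\|_\infty\to0\quad\text{in probability.}$$

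Statement (A1) now follows from (A4) and the exact identities

$$u_i=w_\ell*\mu_C(X_i),\qquad u_j=w_\ell*\mu_R(X_j),\qquad \frac{\ell S}{nm}=\int H_\ell*\mu_C\,d\mu_R.$$

To prove (A2), take $K=\ell^{1/3}$ and use (A7) on $|t|\le K$. This gives

$$\mathbb E\|w_\ell*(\mu_R-\mu_C)\|_\infty\le C\ell^{-1/3}.\tag{A8}$$

We may assume $\varepsilon\le1$. Cover $[-\varepsilon^{-1/3},\varepsilon^{-1/3}]$ by at most $C\ell\varepsilon^{-1/3}$ intervals of length $1/\ell$. On each such interval $I$ we have $w_\ell*\mu_R\ge\ell\,w(1)\,\mu_R(I)$. Hence at most a fraction $C\varepsilon^{2/3}$ of the rows lie in this range and satisfy $w_\ell*\mu_R(X_i)\le2\varepsilon$.

By (A5), $\mathbb EX_i^2\le C$, so the expected fraction of rows outside the range is also at most $C\varepsilon^{2/3}$. Markov's inequality applied to (A8) completes the proof for rows. The argument for columns is the same.

## Appendix B: From continuous to graphical margins

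### 1. Proving the coupling (15)

Generic shifts of zonotopal tilings are a known way to match lattice points with trees [18]. We apply them to all faces at once.

Fix $\boldsymbol\xi\in\mathbb R^N$ whose averages over any two disjoint nonempty node sets differ. Let $\Pi$ be a partition of the nodes into connected blocks, and let $\mathcal L_\Pi$ be the space of vectors summing to zero on each block. Decompose $\boldsymbol\xi=\boldsymbol\xi_\Pi+\boldsymbol\eta_\Pi$, where $\boldsymbol\xi_\Pi\in\mathcal L_\Pi$ and $\boldsymbol\eta_\Pi$ consists of the block averages.

The face $\mathcal Z_\Pi$ on which $\boldsymbol\eta_\Pi\cdot\mathbf x$ is maximal has blocks $\Pi$ and direction space $\mathcal L_\Pi$. Define

$$\mathcal C_\Pi=\{\mathbf c\in\mathcal C:\ \mathbf c+\varepsilon\boldsymbol\xi_\Pi\in\operatorname{relint}\mathcal Z_\Pi\text{ for all small }\varepsilon>0\}.$$

*The sets $\mathcal C_\Pi$ partition $\mathcal C$.* For small $\varepsilon$, the point of $\mathcal Z$ nearest to $\mathbf c+\varepsilon\boldsymbol\xi$ is $\mathbf c+\varepsilon\boldsymbol\xi'$, where $\boldsymbol\xi'$ is the projection of $\boldsymbol\xi$ onto the tangent cone at $\mathbf c$. This point lies in the relative interior of a fixed face containing $\mathbf c$. Let $\Pi$ be the blocks of that face.

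Then $\boldsymbol\xi'\in\mathcal L_\Pi$, while $\boldsymbol\xi-\boldsymbol\xi'$ is an outward normal along the face. Hence $\boldsymbol\xi'=\boldsymbol\xi_\Pi$, and the face is contained in $\mathcal Z_\Pi$. The two faces have the same dimension, so they coincide and $\mathbf c\in\mathcal C_\Pi$. Conversely, if $\mathbf c\in\mathcal C_\Pi$, then $\mathbf c+\varepsilon\boldsymbol\xi_\Pi$ is the nearest point, and this determines $\Pi$.

*The set $\mathcal C_\Pi$ is in bijection with the forests whose components are $\Pi$.* By Shephard's theorem [19, 9], $\mathcal Z_\Pi$ is tiled by integer translates of the parallelepipeds $\sum_{e\in T}[0,\mathbf a_e]$, one for each such forest $T$. The vectors of $T$ form a basis of the lattice $\mathcal L_\Pi\cap\mathbb Z^N$. Hence the tiles have equal volumes, and their only integer points are their vertices.

The coordinate of $\boldsymbol\xi_\Pi$ along $\mathbf a_e$ is, up to sign, its sum over one of the two pieces obtained by deleting $e$ from its tree. It is nonzero by the choice of $\boldsymbol\xi$. Each tile therefore has exactly one vertex from which $\boldsymbol\xi_\Pi$ points into its relative interior. Conversely, from each $\mathbf c\in\mathcal C_\Pi$ this direction enters the relative interior of exactly one tile.

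Together, these bijections recover the known equality between $|\mathcal C|$ and the number of forests [9]. Choose a uniform forest, let $\mathbf c$ be the associated vertex, and let $\mathbf y$ be uniform in the associated tile. Then $\|\mathbf c-\mathbf y\|_1\le2|T|\le2N$, and $\mathbf y$ is uniform on $\mathcal Z_\Pi$ given $\Pi$.

### 2. The giant block

Adding an edge between two components is the inverse of deleting an edge from a forest. By double counting, the expected number of entries joining different blocks equals $\mathbb E|T|\le N=nm\gamma$.

Let a block with the most columns have $n_1$ rows and $m_1$ columns. The number of entries joining different blocks is at least $n(m-m_1)$. It is also at least $(n-n_1)m/2$, because every other block has at most $m/2$ columns. Therefore

$$\mathbb E(1-m_1/m)\le\gamma,\qquad\mathbb E(1-n_1/n)\le2\gamma.\tag{B1}$$

### 3. Proving the stability bound (16)

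It suffices to treat interior points. Indeed, let $\mathbf x_\varepsilon=(1-\varepsilon)\mathbf x+\varepsilon\mathbf x_0$ with $\mathbf x_0$ interior. Concavity gives $S(\mathbf x_\varepsilon)\ge(1-\varepsilon)S(\mathbf x)$. Every limit point of $p(\mathbf x_\varepsilon)$ as $\varepsilon\to0$ is therefore the unique maximizer $p(\mathbf x)$.

Let $\boldsymbol\theta$ and $\boldsymbol\theta+\boldsymbol\phi$ be the multipliers of $\mathbf x$ and $\mathbf y$. Put $t_e=\theta_i-\theta_j$, $\Delta_e=\phi_i-\phi_j$ and $\delta_e=\min(1,|\Delta_e|)$. Since $F'=-w$ and $|w'|\le w$, the difference $p_e(\mathbf x)-p_e(\mathbf y)$ has the sign of $\Delta_e$ and modulus at least $w(t_e)\delta_e/2$.

For any real $s$, let $\psi_v$ be $\phi_v-s$ truncated to $[-1,1]$. Then $(\psi_i-\psi_j)\Delta_e\ge0$ and $|\psi_i-\psi_j|\le2\delta_e$. Consequently,

$$\frac14\sum_e w(t_e)(\psi_i-\psi_j)^2\le\sum_e\big(p_e(\mathbf x)-p_e(\mathbf y)\big)(\psi_i-\psi_j)=\boldsymbol\psi\cdot(\mathbf x-\mathbf y)\le\|\mathbf x-\mathbf y\|_1.\tag{B2}$$

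For integer $k$, let $I_k$ and $J_k$ be the sets of rows and of columns with $\theta_v\in[k,k+1)$. Fix a nonempty rectangle $I_k\times J_{k'}$, and choose $s$ to be a median of $\phi_j$ over $J_{k'}$. For each row $i$, at least half of these columns satisfy $|\psi_i-\psi_j|\ge|\psi_i|$. Moreover,

$$\delta_e\le|\psi_i|+|\psi_j|\le2|\psi_i|+|\psi_i-\psi_j|.$$

On the rectangle, $w(t_e)\ge e^{-|k-k'|-1}/4$. Thus (B2) gives

$$\sum_{I_k\times J_{k'}}\delta_e^2\le18\sum_{I_k\times J_{k'}}(\psi_i-\psi_j)^2\le Ce^{|k-k'|}\|\mathbf x-\mathbf y\|_1.$$

Both $g=w$ and $g=H$ satisfy $|g'|\le g$ and $g(t)\le(1+|t|)e^{-|t|}$. For $H$, this follows from evenness, $H(t)=\ln(1+e^{-t})+tF(t)$ and $H'(t)=-tw(t)$. Hence $g(t_e)-g(t_e+\Delta_e)\le g(t_e)\delta_e$. Applying the Cauchy–Schwarz inequality on each rectangle,

$$\sum_e\big[g(t_e)-g(t_e+\Delta_e)\big]_+\le C\sqrt{\|\mathbf x-\mathbf y\|_1}\sum_{k,k'}(1+|k-k'|)\,e^{-|k-k'|/2}\sqrt{|I_k||J_{k'}|}.$$

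For each fixed $k-k'$, the square roots sum to at most $\sqrt{nm}$. Exchanging $\mathbf x$ and $\mathbf y$ bounds the negative parts and proves (16).

## Appendix C: The relative entropy at arbitrary margins

Here we prove (17). Throughout, $p=p(\mathbf c)$.

### 1. Upper bound

We use the following inequality of Anari and Oveis Gharan [20, Theorem 1.1]. Let $A$ and $A'$ be multilinear real stable polynomials with nonnegative coefficients $A_U$ and $A'_U$. For every vector $\alpha$ with entries in $[0,1]$,

$$\sum_U A_UA'_U\ \ge\ \prod_e\alpha_e^{\alpha_e}(1-\alpha_e)^{1-\alpha_e}\ \inf_{y>0}\frac{A(y)}{y^\alpha}\ \inf_{y>0}\frac{A'(y)}{y^\alpha}.$$

To each node $v$, attach the elementary symmetric polynomial of degree $|c_v|$ in the variables $(y_e)_{e\ni v}$. These polynomials are real stable. Let $A$ be their product over rows and $A'$ their product over columns. The left-hand side is then $\Omega(\mathbf c)$.

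Choose $\alpha=p$, and substitute $y_e=q_e/(1-q_e)$ separately at each node. The prefactor equals $e^{-S}$, and the nodes together contribute a factor $e^{2S}$. Using (4), we find

$$Q(\mathbf c)\ge\prod_v\ \inf_q\ P_q(|c_v|)\,e^{\kappa^2}.\tag{C1}$$

Here $P_q$ is the law of a sum of independent Bernoulli variables with means $(q_e)_{e\ni v}$, and $\kappa^2=\sum_{e\ni v}\mathrm{KL}(p_e\|q_e)$ with $\kappa\ge0$.

An empty or full row or column contributes 1. At any other node, the factor is unchanged by a common rescaling of the $y_e$, so we may assume $\sum_{e\ni v}q_e=|c_v|$.

For a Bernoulli sum with variance $\sigma_q^2$ and integer mean, the mean is a mode and has probability $(\sqrt{2\pi}\sigma_q)^{-1}+O(\sigma_q^{-2})$. These are Darroch's theorem and the uniform local limit theorem; see [21]. Using Chebyshev's inequality when $\sigma_q$ is bounded, we obtain

$$1/P_q(|c_v|)\le\sqrt{2\pi}\,\sigma_q+C.$$

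Write $p_e=\sin^2a$ and $q_e=\sin^2b$, with $a,b\in[0,\pi/2]$. Jensen's inequality gives

$$\mathrm{KL}(p_e\|q_e)\ge-\ln\cos^2(a-b)\ge\sin^2(a-b)\ge\Big(\sqrt{p_e(1-p_e)}-\sqrt{q_e(1-q_e)}\Big)^2.$$

By the triangle inequality, $\sigma_q\le\sigma_v+\kappa$. Since $\kappa e^{-\kappa^2}$ is bounded, (C1) yields

$$D_{\rm KL}(\mathbf c)\le\sum_v\ln\big(C+\sqrt{2\pi}\,\sigma_v\big)\le\sum_v\ln\big(1+\sqrt{2\pi}\,\sigma_v\big)+C\mathcal E.\tag{C2}$$

### 2. Lower bound

Let $W$ be the symmetric $N\times N$ matrix with entries $p_e(1-p_e)$ on edges and zero elsewhere. Put

$$\Lambda=\operatorname{diag}(\sigma_v^2+1/n),\qquad M=\Lambda^{-1/2}W\Lambda^{-1/2}.$$

The matrix $\Lambda-W$ is a weighted Laplacian plus $I/n$, and $\Lambda_v\le n$. Hence every eigenvalue $\nu$ of $M$ is at most $1-n^{-2}$.

We have $|1-p+pe^{\mathrm it}|\le e^{-p(1-p)(1-\cos t)}$. With $z_v=e^{\mathrm it_v}$, Fourier inversion therefore gives

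$$Q(\mathbf c)\le e^{-\sum_v\sigma_v^2/2}\int_{[0,2\pi]^N}e^{z^*Wz/2}\,\frac{dt}{(2\pi)^N}.$$

Let $M_+$ be the spectral positive part of $M$. Let $\zeta$ be a complex vector whose real and imaginary parts are independent centred Gaussians with covariance $M_+$. Since $M\preceq M_+$,

$$e^{z^*Wz/2}\le\mathbb E\exp\operatorname{Re}\big(\zeta^*\Lambda^{1/2}z\big).$$

The integral over $t$ now factorizes into Bessel functions $I_0(\sqrt{\Lambda_v}\,|\zeta_v|)$. Define $b(s)=\sup_{r\ge0}I_0(sr)e^{-(s^2+r^2)/2}$. Since $\mathbb Ee^{|\zeta|^2/2}=\det(I-M_+)^{-1}$,

$$Q(\mathbf c)\le e^{N/(2n)}\,\det(I-M_+)^{-1}\prod_v b\big(\sqrt{\Lambda_v}\big).\tag{C3}$$

To bound $b$, use $e^{-x}I_0(x)\le\min\{1,(2\pi x)^{-1/2}(1+C/x)\}$. In particular, $b\le1$. For $s\ge2$, the range $r\le s/2$ contributes at most $e^{-s^2/8}$. In the range $r\ge s/2$, we have $\sqrt{s/r}\le1+|s-r|/s$, and the Gaussian factor $e^{-(s-r)^2/2}$ controls $|s-r|$. Thus $b(s)\le(1+C/s)/(\sqrt{2\pi}\,s)$ for $s\ge2$. In all cases,

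$$-\ln b\big(\sqrt{\Lambda_v}\big)\ge\ln\big(1+\sqrt{2\pi}\,\sigma_v\big)-\frac{C}{1+\sigma_v}.$$

To bound the determinant, note that $M$ has rank at most $2m$. By the inequality of arithmetic and geometric means,

$$\operatorname{tr}M^2=\sum_{u,v}\frac{W_{uv}^2}{\Lambda_u\Lambda_v}\le\sum_{u,v}\frac{W_{uv}^2}{\Lambda_v^2}\le\sum_v\min\Big(1,\frac1{4\sigma_v^2}\Big)\le2\mathcal E.$$

By convexity, $-\ln(1-\nu)\le3\nu\ln n$ on $[0,1-n^{-2}]$. The Cauchy–Schwarz inequality then gives $-\ln\det(I-M_+)\le6\sqrt{m\mathcal E}\,\ln n$. Substituting both bounds into (C3) completes the proof of (17).

## Appendix D: Proving the limit laws

We now have $n\ge m\to\infty$, so $\ell=\Theta(m^{1/4})$.

*Transferring (A1) and (A2).* Couple $\mathbf c$ and $\mathbf y$ as in (15). By (B1), the event $\{n_1\ge n/2,\ m_1\ge m/2\}$ fails with probability at most $6\gamma$. On this event, conditionally on $\Pi$, Appendix A applies to the giant block. The ratios between its normalizations and those of the full matrix are bounded, and they tend to 1 in probability.

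We always have $u_v\le\ell$ and $\ell S/(nm)\le\ell$. The exceptional event and the nodes and entries outside the giant block therefore contribute $O_\varphi(\ell\gamma)=o(1)$ in $L^1$. Thus (A1) holds at $\mathbf y$, with convergence of means. So does (A2), since its additional error $O(\gamma)$ is absorbed.

By (15) and (16), passing from $\mathbf y$ to $\mathbf c$ changes $\ell S/(nm)$ by at most $C\ell\sqrt\gamma\le C/\ell$. The average of $|u_v(\mathbf c)-u_v(\mathbf y)|$ over either class is also at most $C/\ell$. Hence (A1) holds at $\mathbf c$, with convergence of means. By Markov's inequality, (A2) holds at $\mathbf c$ as well.

Put $\varepsilon_0=\ell^{-1/5}$. By symmetry within each class, every node satisfies

$$\mathbb P\big(u_v(\mathbf c)\le\varepsilon\big)\le C\varepsilon^{2/3}\qquad\text{for }\varepsilon\ge\varepsilon_0.\tag{D1}$$

*Proving (7).* By (C2) and $m\ln(n/m)\le n$,

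$$0\le S(\mathbf c)-\ln\Omega(\mathbf c)\le CN\ln m=o(nm/\ell).$$

The claim follows from the first coordinate of (A1).

*Proving (8).* Since $\tau_v\ge\ell^3/C$, (D1) gives $\mathbb E\,\mathcal E\le CN\ell^{-2/15}$. Also, $\sqrt{m/n}\,\ln n\le\ln m+C$. The right-hand side of (17) therefore has expectation $o(N)$. The sum in (17) equals

$$B+\sum_vY_v,\qquad Y_v=\ln\Big(\sqrt{u_v}+(2\pi\tau_v)^{-1/2}\Big).$$

Fix $\varepsilon\in(0,1)$. We compare $Y_v$ with the Lipschitz function $\varphi_\varepsilon(u_v)=\frac12\ln\max(u_v,\varepsilon)$.

On $\{u_v<\varepsilon_0\}$, the difference is at most $C\ln\tau_v$ for large $m$. This event has probability at most $C\ell^{-2/15}$, and $\sum_v\ln\tau_v\le CN\ln m$. Its total contribution is $o(N)$ in $L^1$.

On $\{u_v\ge\varepsilon_0\}$, we have $Y_v=\frac12\ln u_v+o(1)$ uniformly. Furthermore, (D1) gives

$$\mathbb E\Big[\ln\frac{\varepsilon}{u_v};\ \varepsilon_0\le u_v\le\varepsilon\Big]\le\int_{\varepsilon_0}^{\varepsilon}\mathbb P(u_v\le s)\,\frac{ds}s\le C\varepsilon^{2/3}.$$

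Combining these estimates,

$$\limsup\ \mathbb E\,\Big|\frac{D_{\rm KL}(\mathbf c)-B}{N}-\frac1N\sum_v\varphi_\varepsilon(u_v)\Big|\le C\varepsilon^{2/3}.\tag{D2}$$

By (A1), the average in (D2) converges to $\int f\varphi_\varepsilon(f)$, jointly with (7) and with convergence of means. As $\varepsilon\downarrow0$, this limit decreases to $\frac12\int f\ln f$, which is almost surely finite because $f$ is bounded and compactly supported. Comparing (D2) at two values of $\varepsilon$ shows that the limiting means stay bounded. By monotone convergence, they tend to the finite value $\frac12\mathbb E\int f\ln f$. Letting $\varepsilon\downarrow0$ in (D2) proves (8), the joint convergence and the convergence of means. ∎
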